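# Minimax Regret of Distributed Online Control for LTI Systems with Agent-Specific Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ identical linear time-invariant (LTI) systems that cooperate over a network to control a sum of adversarial convex costs. Existing guarantees for adversarial disturbances assume that all agents receive the *same* disturbance. We determine the price of dropping this assumption when messages stay short. It depends on $D$, the number of states plus inputs of one agent. Over networks with spectral gap $1-\beta$, the minimax individual regret is $\tilde\Theta\big(m\sqrt T\,(1-\beta)^{-\max\{1/4,\;1/2-2/D\}}\big)$, whereas the exponent is $1/4$ for a common disturbance. Up to logarithms, agent-specific disturbances are free on every network exactly when $D\le4$, and they leave the spectral exponent unchanged exactly when $D\le 8$. The upper bound needs only one bit per link per round. The lower bounds hold for all algorithms, on plants with no more inputs than states.

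## I. Introduction

An online controller faces costs and disturbances that it cannot predict. It is judged by its *regret*, the excess cost over the best fixed policy in hindsight [3], [4]. Chang and Shahrampour [1] posed a distributed version of this problem. Each of $m$ agents operates a copy of one LTI system and observes one summand of a network cost. Every agent's trajectory must perform well on the whole sum. For known dynamics they obtained regret $\tilde O(\sqrt T(1-\beta)^{-2})$, suppressing factors of $m$. Chang [2] recently obtained $\tilde O(m^{3/2}\sqrt T(1-\beta)^{-1})$ against diagonalizably stable policies.

In both papers the disturbance $w_t$ carries no agent index. A policy therefore produces the same trajectory at every agent, and agent $i$ can tell how its own cost would rate that policy at agent $j$. Yet the rooms of a building, or the vehicles of a fleet, may share a model without sharing a disturbance. The cost is then known to one agent, while the point at which it must be evaluated is known to another. This suggests the following question.

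*How much regret is added when each agent has its own disturbance, if messages remain no longer than the description of a controller?*

There are two obvious ways to bring costs and points together. Agents can broadcast their cost functions, which serves everyone at once but takes many bits. They can also send their points to the holders of the costs, which congests the bottlenecks of the network. We show that it is optimal to broadcast the coarse shape of the costs and to query only the remainder. Put $\alpha=\max\{0,\,1/2-2/D\}$, and let $\Delta$ be the diameter of the network. Our contributions are the following.

1. We give a protocol with individual regret $\tilde O\big(m\sqrt T(\sqrt\Delta+(1-\beta)^{-\alpha})\big)$ that sends one bit per link per round (Theorem 1). In every fixed dimension this improves the network dependence of [1], [2], under a more general disturbance model.

2. For $D\ge5$, we show that a set $S$ of at most $\min\{m/2,T\}$ agents, attached to the rest by $|\partial S|$ links of $b$ bits each, forces regret $\Omega\big(m\sqrt T\,|S|^{\alpha}/\sqrt{b|\partial S|}\big)$ (Theorem 2). This obstruction is absent when the disturbance is common.

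3. We deduce the optimal spectral exponent, the minimax regret of every network for $D\le4$, and the full tradeoff between regret and bandwidth on networks with a bottleneck (Corollary 3). On a balanced binary tree with short messages, for instance, agent-specific disturbances multiply the regret by $\tilde\Theta(m^\alpha)$.

The upper bound is information-theoretic. Unlike the algorithms of [1], [2], our protocol is not computationally efficient, and it uses shared randomness and knowledge of the graph. Its guarantee holds in expectation against an oblivious adversary, with constants that grow at least exponentially in $D$.

## II. Related Literature

**Online Control:** Strong stability was introduced in [4], and $\tilde O(\sqrt T)$ regret under adversarial disturbances was proved in [3]. The distributed problem was studied for quadratic costs and stochastic noise in [5], and for a common adversarial disturbance in [1], [2]. The last two papers are the closest to this one. Our controller tracks an average of simulated benchmark trajectories; see also Xu [6] on counterfactual tracking.

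**Distributed Online Optimization:** Wan et al. [7] showed that the optimal regret in decentralized online convex optimization is $\tilde\Theta(m\sqrt T(1-\beta)^{-1/4})$. Compressed and finite-length messages are treated in [8], [9]. In [7], [8] all agents optimize the same function, whereas here each disturbance sequence induces a different objective over policies. The diameter term in our bounds is the familiar price of delay [7], [10], and we claim no novelty for it.

**Entropy of Convex Functions:** The exponent $2/D$ comes from Bronshtein's theorem [11], [12]. Sampling successive approximations at decreasing rates is the idea behind chaining and multilevel Monte Carlo [13].

**Bayesian Regret Analysis:** We use the information-theoretic method of Russo and Van Roy [14] with the minimax argument of Bubeck et al. [15]. Lemma 5 is a fixed-dimension form of the exploration results of Bubeck and Eldan [16] and Lattimore [17], for which we give a short proof.

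**Communication Complexity:** Our lower bound embeds many correlation tests in one convex cost, and then applies an inequality of Hadar et al. [18].

## III. Preliminaries and Problem Setup

### A. Notation

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $e_i$, $u^{(i)}$ | The $i$-th basis vector and the $i$-th coordinate of $u$ |
| $D$, $\alpha$ | $d_1+d_2$ and $\max\{0,1/2-2/D\}$ |
| $\Delta$, $\Gamma$ | The diameter of the graph and $(1-\beta)^{-1}$ |
| $\partial S$ | The edges between $S$ and its complement |
| $H$, $I$ | Entropy and mutual information, in nats |

Positive constants $c,C$ depend only on $D$ and the parameters $\kappa,\gamma,W,G_c$ below. The symbols $\tilde O,\tilde\Theta$ hide these constants and powers of $\log(mT)$. Throughout, $m\ge2$ and $T\ge3$.

### B. Dynamical System and Cost Model

Agent $i$ has state $x_{i,t}\in\mathbb R^{d_1}$ and input $u_{i,t}\in\mathbb R^{d_2}$, with
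$$x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_{i,t},\qquad x_{i,1}=0 .$$
The pair $(A,B)$ is known, so each agent can recover its own past disturbances. In round $t$, agent $i$ sees its state, acts, and then learns a function $c_{i,t}$. The network cost is $c_t=\sum_ic_{i,t}$. All costs and disturbances are fixed before play.

**Benchmark and Individual Regret:** Let $x^K_{j,t}$ be the trajectory of the policy $u=-Kx$ under the disturbances of agent $j$. For the class $\mathcal K$ defined below,
$$\mathrm{Regret}^j_T=\sum_{t=1}^Tc_t(x_{j,t},u_{j,t})-\inf_{K\in\mathcal K}\sum_{t=1}^Tc_t(x^K_{j,t},-Kx^K_{j,t}).$$
When $w_{i,t}$ does not depend on $i$, this is the regret of [1].

**Network Structure:** The graph is connected and undirected. Its edges are the positive off-diagonal entries of a symmetric doubly stochastic matrix $P$, which has positive diagonal and second singular value $\beta$. Thus
$$\sum_i\big|[P^\tau]_{ji}-1/m\big|\le\sqrt m\,\beta^\tau. \tag{1}$$
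At the end of each round, every agent sends $b\ge1$ bits to each neighbor. The messages of [1], written to precision $1/\mathrm{poly}(T)$, have $O(\log^2T)$ bits. Agents know $P$ and $T$, and they share a random string.

### C. Strong Stability

**Definition 1** ([4]). A matrix $K$ is $(\kappa,\gamma)$-strongly stable if $A-BK=QLQ^{-1}$ for some $Q,L$ with $\|L\|\le1-\gamma$ and $\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$. The set of these matrices is $\mathcal K$.

Apart from the index on the disturbance, our assumptions are those of [1].

**Assumption 1.** $\|A\|,\|B\|\le\kappa$ and $\|w_{i,t}\|\le W$.

**Assumption 2.** Each $c_{i,t}$ is convex. For every $R\ge1$, its subgradients on $\{\|x\|,\|u\|\le R\}$ have norm at most $G_cR$.

**Assumption 3.** The agents know some $K_0\in\mathcal K$.

The *minimax regret* $\mathcal R_T$ of a network is the infimum over algorithms of the supremum of $\mathbb E\,\mathrm{Regret}^j_T$ over agents $j$ and admissible plants, costs and disturbances.

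### D. Rounded Costs and Simulated Trajectories

All benchmark state-input pairs lie in the centered ball $\mathcal Z\subset\mathbb R^D$ of radius $R=1+(1+\kappa)\kappa^2W/\gamma$. Let $\mathcal Q=[-4R,4R]^D$, and let $\mathcal Q_T$ be a grid of mesh $1/T$ in $\mathcal Q$.

Subtracting constants does not change regret, so we assume $c_{i,t}(0)=0$. The restrictions of the costs to $\mathcal Q$ then lie in the class $\mathcal C$ of convex, $4R\sqrt D\,G_c$-Lipschitz functions that vanish at $0$. We use the following result.

**Bronshtein's theorem** ([11], [12]). *For $0<\varepsilon\le1$, the class $\mathcal C$ contains an $\varepsilon$-net in the supremum norm whose elements can be named with $C\varepsilon^{-D/2}$ bits.*

Fix such nets. Let $f_{i,t}$ be the nearest element to $c_{i,t}$ in the $1/T$-net, and put $f_t=\frac1m\sum_if_{i,t}$. For $\ell\ge0$, let $f^\ell_{i,t}$ be the nearest element to $f_{i,t}$ in the $2^{-\ell}$-net. Put $f^{-1}_{i,t}=0$.

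Now fix an agent $j$. It rounds $w_{j,t}$ to a point $\hat w_t$ in a finite $1/T$-net of the ball of radius $W$. Let $\mathcal K_T\subset\mathcal K$ be a $1/T$-net with $\log|\mathcal K_T|\le C\log T$. For each $K\in\mathcal K_T$, the agent simulates
$$\hat x^K_1=0,\qquad \hat x^K_{t+1}=(A-BK)\hat x^K_t+\hat w_t,\qquad z^K_t=(\hat x^K_t,-K\hat x^K_t)\in\mathcal Z .$$
The *rounded instance* $\omega=\big((f_{i,t})_{i,t},(\hat w_t)_t\big)$ takes finitely many values. Let $K^*=K^*(\omega)$ minimize $\sum_tf_t(z^K_t)$ over $\mathcal K_T$.

## IV. Distributed Online Control with Agent-Specific Disturbances

In round $t$, agent $j$ chooses a distribution $p_t$ on $\mathcal K_T$ and a *probe* $Z_t\in\mathcal Q_T$. The distribution determines its input. The probe is a point at which it would like to know the network cost. The plant does not have to visit that point.

**Definition 2** (Channel). A channel has an amplitude $\varepsilon$, a period $n$, and target functions $\varphi_t$ determined by $\omega$. Its report $Y_t$ is a function of $\omega,t,Z_t$ and a fresh independent seed. We require that $|Y_t|\le\varepsilon$ and that the mean of $Y_t$ over the seed is within $C/T$ of $\varphi_t(Z_t)$.

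Rounds are grouped into blocks of length $n$. After each block, one of its rounds $\sigma$ is drawn uniformly and independently. The agent receives $(\sigma,Y_\sigma)$ at the end of the next block.

Given a parameter $k\ge1$, put $L=\lceil(2/D)\log_2k\rceil$. We use $L+2$ channels, which take turns on the links. Their targets sum to $f_t$.

**Broadcast channels.** For $0\le\ell\le L$, the target is $\frac1m\sum_i(f^\ell_{i,t}-f^{\ell-1}_{i,t})$. A uniformly random agent $i$ broadcasts the names of $f^\ell_{i,\sigma}$ and $f^{\ell-1}_{i,\sigma}$. Each agent evaluates their difference at its own probe from round $\sigma$.

**Query channel.** The target is $\frac1m\sum_i(f_{i,t}-f^L_{i,t})$. Each agent sends its probe $Z_\sigma$ to a random agent $i$. That agent returns $(f_{i,\sigma}-f^L_{i,\sigma})(Z_\sigma)$, rounded toward zero to a multiple of $1/T$. We use whichever of the following routes gives the better bound.

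- *Route (a), with $k=\min\{\Gamma,T\}$.* By the Birkhoff–von Neumann theorem, $P$ is the mean of a random permutation matrix supported on edges and loops. All probes move together through $\tau=\lceil\Gamma\log(mT)\rceil$ independent such permutations. The answers retrace these steps.
- *Route (b), with $k=m$.* One uniformly random agent collects all probes and broadcasts all answers.

Let $F_t$ be the history of agent $j$ before round $t$, consisting of its rounded disturbances, its probes and its delivered reports. A *strategy* is a possibly randomized rule for choosing $(p_t,Z_t)$ from $F_t$. Put
$$\bar z_t=(\bar x_t,\bar u_t)=\sum_Kp_t(K)z_t^K .$$
With the constant $C_0$ of Lemma 4, the *score* of the strategy is
$$\mathcal L=\sum_{t=1}^T\big[f_t(\bar z_t)-f_t(z_t^{K^*})\big]+C_0\sum_{t<T}\|p_{t+1}-p_t\|_1 .$$

> **Algorithm 1: Broadcast-and-Query Controller (agent $j$)**
>
> 1. Fix a strategy whose worst-case expected score is within $1$ of the infimum.
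> 2. For $t=1,\dots,T$:
>    - Update the simulated trajectories and obtain $(p_t,Z_t)$ from the strategy.
>    - Apply $u_{j,t}=\bar u_t-K_0(x_{j,t}-\bar x_t)$.
>    - Receive $c_{j,t}$ and compute its rounded versions.
>    - Send the bits scheduled for the channel whose turn it is.

**Remark 1.** The schedule does not depend on the contents of the messages. One agent's strategy therefore has no effect on another agent's reports, and Step 1 is a separate problem for each agent.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For every network and every $b\ge1$, Algorithm 1 gives every agent $j$*
$$\mathbb E\,\mathrm{Regret}^j_T=\tilde O\Big(m\sqrt T\Big(\sqrt\Delta+\min\Big\{\Gamma^\alpha,\;T^\alpha,\;\frac{m^\alpha}{\sqrt b}\Big\}\Big)\Big).$$
*If the disturbance is known to be common, a single channel achieves $\tilde O(m\sqrt{\Delta T})$ in every dimension.*

The proof has three components.

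**(i) Tracking:** The regret is at most $m(\mathcal L+C)$ (Lemma 4).

**(ii) Learning from several channels:** Each channel adds only $\tilde O(\varepsilon\sqrt{nT})$ to the optimal score (Theorem 7). In particular, a slow channel is charged for its own amplitude rather than the size of the whole cost.

**(iii) Communication:** At accuracy $\varepsilon$, a broadcast with $b=1$ has period about $\varepsilon^{-D/2}+\Delta$. The first term contributes $\varepsilon^{1-D/4}\sqrt T$, which grows at fine scales exactly when $D>4$. Queries take over once $\varepsilon^{-D/2}$ reaches $k$.

## V. Lower Bounds and the Minimax Regret

In this section we take $\kappa\ge2$, $\gamma\le1/2$, $W,G_c\ge3$ and $d_2\le d_1$.

**Theorem 2.** *The following hold on every network.*

*(i) For any bandwidth, and even with a common disturbance, $\mathcal R_T\ge c\,m\sqrt{T\min\{\Delta,T\}}$.*

*(ii) If $D\ge5$, then for every set $S$ with $1\le|S|\le m/2$,*
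$$\mathcal R_T\ge c\,m\sqrt T\;\frac{\min\{|S|,T\}^{1/2-2/D}}{\sqrt{b\,|\partial S|}} .$$

For part (ii), the disturbances steer $n$ agents of $S$ to different facets of a polyhedral cost held outside $S$. The facets have width about $n^{-1/D}$, and each can be tilted independently by a height of about $n^{-2/D}$.

The tilt of an agent's facet is weakly correlated with a fresh random sign in its disturbance. Its best policy depends on the sign of that correlation, about which neither side of the cut knows anything alone. The available bits cannot resolve $n$ correlations of size $c\sqrt{n/(b|\partial S|T)}$.

**Corollary 3.**

*(i) Let $b$ be polylogarithmic in $T$, and let $6\le\Gamma_0\le T$. Over networks with $m\le T$ and $\Gamma\le\Gamma_0$, the supremum of $\mathcal R_T/m$ is*
$$\tilde\Theta\big(\sqrt T\;\Gamma_0^{\max\{1/4,\;1/2-2/D\}}\big).$$
*With a common disturbance, the exponent is $1/4$ for every $D$.*

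*(ii) If $D\le4$, then $\mathcal R_T=\tilde\Theta(m\sqrt{\Delta T})$ for every $b\ge1$ and every network with $\Delta\le T$.*

*(iii) Suppose $m\le T$ and some cut of $O(1)$ edges has $\Theta(m)$ agents on each side, as in any tree of bounded degree. Then, for every $b\ge1$,*
$$\mathcal R_T=\tilde\Theta\Big(m\sqrt T\Big(\sqrt\Delta+\frac{m^\alpha}{\sqrt b}\Big)\Big).$$

On a balanced binary tree with $D\ge5$, therefore, $\tilde\Theta(m^{1-4/D})$ bits per link per round are necessary and sufficient to recover the common-disturbance rate.

## Conclusion

With short messages, a common disturbance can be dispensed with at logarithmic cost when $D\le4$. In higher dimensions, dropping it makes the capacity of cuts matter in addition to distances. The optimal spectral exponent leaves $1/4$ at $D=9$ and approaches $1/2$. It remains open to attain these rates efficiently, and to determine the minimax regret of every individual graph when $D\ge5$.

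## VI. Supplementary

### A. Approximation by Tracking

We first pass from the score to the regret of the physical plant.

**Lemma 4.** *There are constants $C_0,C$ such that, for every strategy and every realization, the inputs of Algorithm 1 satisfy $\mathrm{Regret}^j_T\le m(\mathcal L+C)$.*

*Proof.* Strong stability gives $\|(A-BK)^s\|\le\kappa^2(1-\gamma)^s$ for $K\in\mathcal K$. Let $\eta_t=x_{j,t}-\bar x_t$, so that $\eta_1=0$. Since $A\bar x_t+B\bar u_t+\hat w_t=\sum_Kp_t(K)\hat x^K_{t+1}$, we have
$$\eta_{t+1}=(A-BK_0)\eta_t+(w_{j,t}-\hat w_t)+\sum_K\big(p_t(K)-p_{t+1}(K)\big)\hat x^K_{t+1}.$$
It follows that $\|\eta_t\|\le C$ and
$$\sum_t\|\eta_t\|\le C+C\sum_{t<T}\|p_{t+1}-p_t\|_1 .$$
The actual state and input are thus bounded, and Assumption 2 gives
$$\tfrac1mc_t(x_{j,t},u_{j,t})\le f_t(\bar z_t)+1/T+C\|\eta_t\| .$$

Next take $K\in\mathcal K$ and $K'\in\mathcal K_T$ with $\|K-K'\|\le1/T$. The difference $x^K_{j,t}-\hat x^{K'}_t$ evolves under $A-BK$ with forcing term $w_{j,t}-\hat w_t-B(K-K')\hat x_t^{K'}$. Its norm is therefore at most $C/T$. Hence the total cost of $K$, divided by $m$, is at least $\sum_tf_t(z_t^{K'})-C\ge\sum_tf_t(z_t^{K^*})-C$. Combining these estimates proves the lemma. ∎

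### B. Bounds for Online Learning from Several Channels

Lemma 5 says where to probe, and Lemma 6 accounts for the information carried by one channel. Theorem 7 combines them.

**Lemma 5.** *Let $g:\mathcal Q\to[0,\infty)$ be convex and vanish at some $\bar z\in\mathcal Z$. For every $a>0$ there is a probability measure $\nu_a$ on $\mathcal Q$ such that every convex $f:\mathcal Q\to\mathbb R$ with $\min_{\mathcal Z}f\le-3a$ satisfies*
$$\int|f-g|\,d\nu_a\ge\frac a{6\cdot8^D}.$$

*Proof.* Let $S_1=\{z\in\mathcal Z:g(z)\le a\}$ and $S_2=\{z\in\mathcal Z:g(z)\le2a\}$. Both are convex bodies, and convexity gives $S_2\subset2S_1-\bar z$. Let $o$ be the centroid of $S_1$, and let $\nu_a$ be uniform on $U=2S_2-o$. Then $S_1\subset U\subset3\mathcal Z$ and $\operatorname{vol}U\le4^D\operatorname{vol}S_1$.

Take $z\in\mathcal Z$ with $f(z)\le-3a$. Let $\lambda$ be the largest number in $[0,1/2]$ for which $o_\lambda=(1-\lambda)o+\lambda z$ lies in $S_2$. Let $X$ be uniform on $S_1$, and put $X'=(1-\lambda)X+\lambda z$.

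The point $X'+o=o_\lambda+[(1-\lambda)X+\lambda o]$ is a sum of two points of $S_2$, so $X'\in U$. As $1-\lambda\ge1/2$, both $X$ and $X'$ have density at most $8^D$ with respect to $\nu_a$.

Write $\delta=|f-g|$. By convexity,
$$f(X')\le(1-\lambda)\big(a+\delta(X)\big)-3\lambda a .$$

- If $\lambda=1/2$, then $f(X')\le-a+\delta(X)$, while $g(X')\ge0$.
- If $\lambda<1/2$, then $g(o_\lambda)=2a$. For a subgradient $v$ at $o_\lambda$, we have $g(X')\ge2a+(1-\lambda)\langle v,X-o\rangle$. A closed half-space containing the centroid of a convex body holds at least a $1/e$ fraction of its volume [19]. So $g(X')\ge2a$ with probability at least $1/e$, while $f(X')\le a+\delta(X)$.

In both cases, $\delta(X)+\delta(X')\ge a$ with probability at least $1/e$. Taking expectations gives $a/e\le2\cdot8^D\int\delta\,d\nu_a$. ∎

**Lemma 6.** *Fix a prior on $\omega$ and a strategy. Every channel satisfies*
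$$\sum_{t=1}^T\mathbb E\,\Big|\mathbb E[\varphi_t(Z_t)\mid F_t,Z_t,K^*]-\mathbb E[\varphi_t(Z_t)\mid F_t,Z_t]\Big|\le C+\varepsilon\sqrt{8T\min\{n,T\}\log|\mathcal K_T|}.$$

*Proof.* Draw a seed for every round, so that $Y_t$ is defined whether or not it is delivered. Replacing $\varphi_t(Z_t)$ by $Y_t$ changes the $t$-th summand by at most $C/T$. By Pinsker's inequality, the resulting summand is at most $\varepsilon\sqrt{2I_t}$, where $I_t=I(K^*;Y_t\mid F_t,Z_t)$.

The sequence $H_t=H(K^*\mid F_t)$ is nonincreasing and at most $\log|\mathcal K_T|$. Consider a block $J$ that starts at $t_0$, with $t_0+2n\le T$. For each $t\in J$, its selected round $\sigma$ is independent of $(K^*,F_t,Z_t,Y_t)$. Also, $F_{t_0+2n}$ determines $(\sigma,F_\sigma,Z_\sigma,Y_\sigma)$. Therefore
$$\frac1n\sum_{t\in J}H(K^*\mid F_t,Z_t,Y_t)=H(K^*\mid\sigma,F_\sigma,Z_\sigma,Y_\sigma)\ge H_{t_0+2n}.$$
Since $H(K^*\mid F_t,Z_t)\le H_{t_0}$ on $J$, we obtain
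$$\sum_{t\in J}I_t\le n\,(H_{t_0}-H_{t_0+2n}).$$

Such blocks exist only if $n\le T$, and together they contribute at most $2n\log|\mathcal K_T|$. At most $\min\{2n,T\}$ rounds remain, each with $I_t\le\log|\mathcal K_T|$. Thus $\sum_tI_t\le4\min\{n,T\}\log|\mathcal K_T|$. The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 7.** *Suppose the agent has $\Lambda$ channels, with amplitudes $\varepsilon_q$ and periods $n_q$, whose targets sum to $f_t$. Then some strategy satisfies, for every $\omega$,*
$$\mathbb E\,\mathcal L\le C(\log T)^{3/2}\Big(\Lambda+\sqrt T+\sum_{q=1}^\Lambda\varepsilon_q\sqrt{T\min\{n_q,T\}}\Big). \tag{2}$$

*Proof.* We first prove (2) on average over an arbitrary prior on $\omega$. Let $p_t$ be the posterior law of $K^*$ given $F_t$. Pinsker's inequality gives
$$\mathbb E\sum_{t<T}\|p_{t+1}-p_t\|_1\le\sum_{t<T}\sqrt{2(H_t-H_{t+1})}\le\sqrt{2T\log|\mathcal K_T|}. \tag{3}$$

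For $K$ in the support of $p_t$, define the convex functions
$$g_t=\mathbb E[f_t\mid F_t],\qquad g_{t,K}=\mathbb E[f_t\mid F_t,K^*=K].$$
Let $\psi_t$ be an affine function supporting $g_t$ at $\bar z_t$. The points $z^K_t$ are determined by $F_t$, and their mean under $p_t$ is $\bar z_t$. Hence $\sum_Kp_t(K)\psi_t(z_t^K)=g_t(\bar z_t)$, and
$$\mathbb E\big[f_t(\bar z_t)-f_t(z_t^{K^*})\mid F_t\big]=\sum_Kp_t(K)\,(\psi_t-g_{t,K})(z_t^K). \tag{4}$$

Apply Lemma 5 to $g=g_t-\psi_t$. Let $\nu$ be the uniform mixture of the measures $\nu_a$ over the $O(\log T)$ scales $a=2^s/T\le C$, $s\ge0$. Each gap $(\psi_t-g_{t,K})(z^K_t)$ is at most $C$. If it is at least $3/T$, then it lies in $[3a,6a)$ for one of these scales. The lemma with $f=g_{t,K}-\psi_t$ therefore gives, for every $K$,
$$(\psi_t-g_{t,K})(z_t^K)\le\frac3T+C\log T\int|g_{t,K}-g_t|\,d\nu .$$

The measure $\nu$ depends only on $F_t$. Draw a point from it with fresh randomness, and round that point to $\mathcal Q_T$ to obtain $Z_t$. The functions involved are Lipschitz, so (4) yields
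$$\mathbb E\big[f_t(\bar z_t)-f_t(z_t^{K^*})\big]\le C\log T\,\Big(\frac1T+\mathbb E\,\big|g_{t,K^*}(Z_t)-g_t(Z_t)\big|\Big).$$
Given $F_t$, the probe is independent of $\omega$. Thus
$$g_{t,K^*}(Z_t)=\mathbb E[f_t(Z_t)\mid F_t,Z_t,K^*],\qquad g_t(Z_t)=\mathbb E[f_t(Z_t)\mid F_t,Z_t].$$
Split $f_t$ into the targets, sum over $t$, and apply Lemma 6 to each channel. Together with (3), this bounds the average score by a number $V$ of the form (2), independent of the prior.

It remains to remove the prior. Each strategy defines a vector $(\mathbb E[\mathcal L\mid\omega])_\omega$ in a finite-dimensional space. These vectors form a convex set, because strategies can be mixed. Suppose this set missed the open convex set of vectors with all coordinates below $V+1$. A separating hyperplane would have a nonnegative normal. After normalization, that normal would be a prior under which every strategy has average score at least $V+1$, a contradiction. ∎

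### C. Bounds for Communication and the Individual Regret

*Proof of Theorem 1.* There are $\Lambda=L+2=O(\log(mT))$ channels. Each receives one *slot* on all links in every $\Lambda$ rounds.

On a breadth-first tree, $M$ bits located anywhere can be collected at the root in $\lceil M/b\rceil+\Delta$ slots. To do so, divide them into groups of at most $b$ bits, and move the bits of group $s$ from depth $h$ to depth $h-1$ in slot $s+\Delta-h$. No link carries two groups in one slot. Pipelining in the opposite direction broadcasts $M$ bits in the same time.

Broadcast channel $\ell$ is unbiased and has amplitude $C2^{-\ell}$. By Bronshtein's theorem it can be given period $\tilde O(2^{\ell D/2}/b+\Delta)$. Since $2^{\ell(D/4-1)}\le Ck^\alpha$ for $0\le\ell\le L$, these channels together contribute
$$\tilde O\big(\sqrt T\,(\sqrt\Delta+k^\alpha/\sqrt b)\big)$$
to (2).

The query channel has amplitude $2^{-L}\le k^{-2/D}$. A probe or an answer takes $O(\log T)$ bits.

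- On route (a), each agent holds exactly one probe or answer at every step, so the period is $\tilde O(\Gamma)$. The probe of agent $j$ ends at agent $i$ with probability $[P^\tau]_{ji}$. By (1), the bias, including rounding, is at most $C/T$. With $k=\min\{\Gamma,T\}$, the contribution to (2) is $\tilde O(\sqrt T\,k^\alpha)$.
- On route (b), the period is $\tilde O(m/b+\Delta)$ and the bias is at most $1/T$. With $k=m$, the contribution is $\tilde O(\sqrt T(m^\alpha/\sqrt b+\sqrt\Delta))$.

Theorem 7, Lemma 4 and Remark 1 now give the first claim.

With a common disturbance, let all agents use the same strategy and the same random choices. Their histories and probes then coincide. Use one channel with target $f_t$, in which a uniformly random agent $i$ broadcasts the rounded value $f_{i,\sigma}(Z_\sigma)$. Its amplitude is $C$ and its period is $O(\log T+\Delta)$, which gives the second claim. ∎

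### D. Lower Bounds

We use the following published inequality.

**Lemma 8** (Hadar, Liu, Polyanskiy and Shayevitz [18]). *Two parties hold vectors $X,Y$ of uniform signs, of the same arbitrary length. Under $\mathbb P_\rho$, the pairs $(X_i,Y_i)$ are independent with $\mathbb E X_iY_i=\rho$. If an interactive protocol exchanges at most $M$ bits and has transcript $\Pi$, then*
$$\mathrm{KL}\big(\mathbb P_\rho^{X,\Pi}\,\big\|\,\mathbb P_0^{X,\Pi}\big)\le\rho^2M .$$

In both parts of the next proof the instance is random. A lower bound on its average regret implies the same bound for some fixed instance.

*Proof of Theorem 2(i).* Take $A=0$, $B=0$ and $w_{i,t}=e_1$. One endpoint $j$ of a diameter is at distance at least $\lceil\Delta/2\rceil$ from at least $m/2$ agents. Call these agents distant.

Let $n=\min\{\lceil\Delta/2\rceil,T-1\}$. Starting in round $2$, form $q=\lfloor(T-1)/n\rfloor$ blocks of length $n$, with independent uniform signs $s_1,\dots,s_q$. During block $l$, the distant agents have cost $s_lu^{(1)}+(|u^{(1)}|-1)_+$. All other costs vanish.

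The inputs of agent $j$ during a block are independent of that block's sign, so its expected cost is nonnegative. The better of the two policies $u=\pm x^{(1)}e_1$ has cost at most $-\frac m2n|\sum_ls_l|$. Khintchine's inequality, $\mathbb E|\sum_ls_l|\ge\sqrt{q/2}$, gives the claim. ∎

*Proof of Theorem 2(ii).* Since $D\ge5$ and $d_2\le d_1$, we have $d_1\ge3$. Take $A=0$ and $K_0=0$, and let $B$ embed $\mathbb R^{d_2}$ as the first $d_2$ coordinates. Put
$$n=\min\{|S|,T\},\quad M=2b|\partial S|T,\quad \rho=\sqrt{\frac n{200M}},\quad r=\frac1{10\sqrt D\,\lceil n^{1/D}\rceil}.$$

**Step 1: The instance.** Label $n$ agents of $S$ by $1,\dots,n$. Let $z_0=(e_2,e_1)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Assign these agents distinct points $z_j=(y_j,v_j)$ of $z_0+r\mathbb Z^D$ within distance $1/10$ of $z_0$. Our choice of $r$ leaves room for $n$ such points. Let $\mathcal V$ be the set of points of $e_1+r\mathbb Z^{d_2}$ within distance $1/5$ of $e_1$. It contains every $v_j$ and $v_j\pm re_1$.

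Let $T'=\lfloor(T-1)/2\rfloor$, and draw independent uniform signs $\theta_1,\dots,\theta_n$. Given $\theta$, draw independent pairs of uniform signs $(a_{j,l},s_{j,l})$, for $j\le n$ and $l\le T'$, with
$$\mathbb E[a_{j,l}s_{j,l}\mid\theta]=\rho\,\theta_j .$$
Agent $j\le n$ receives the disturbances
$$w_{j,2l-1}=y_j+\tfrac r8a_{j,l}e_3,\qquad w_{j,2l}=-2Bv_j .$$

Every agent outside $S$ has cost $h(x)+2\|u\|$ in odd rounds and cost $g_l(x,u)$ in round $2l$. Writing $z=(x,u)$, these functions are
$$h(x)=\max_{v\in\mathcal V}\big\{-\langle Bv,x\rangle-\tfrac12\|v\|^2\big\},$$
$$g_l(z)=\max_{i\le n}\big\{\langle z_i,z\rangle-\tfrac12\|z_i\|^2+\tfrac r4s_{i,l}\,(u^{(1)}-v_i^{(1)})\big\}.$$
All other costs and disturbances vanish. The costs are convex and $3$-Lipschitz, and the disturbances have norm at most $3$.

**Step 2: The cost of any trajectory.** Fix $j\le n$ and omit the agent index from its trajectory. Its total network cost is $m-|S|$ times
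$$h(0)+2\|u_{2T'+1}\|+\sum_{l\le T'}E_l,\qquad E_l=2\|u_{2l-1}\|+g_l(x_{2l},u_{2l})+h(x_{2l+1}).$$
Put $\delta_l=u_{2l}^{(1)}-v_j^{(1)}$, and let $\bar\delta_l$ be its projection onto $[-r/2,r/2]$.

We have $x_{2l+1}=B(u_{2l}-2v_j)$. At this point, the piece of $h$ indexed by $v_j+\xi$ exceeds the piece indexed by $v_j$ by
$$-\langle\xi,u_{2l}-v_j\rangle-\tfrac12\|\xi\|^2. \tag{5}$$
Taking $\xi\in\{0,\pm re_1\}$ gives
$$h(x_{2l+1})\ge-\langle v_j,u_{2l}\rangle+\tfrac32\|v_j\|^2+r(|\delta_l|-r/2)_+ .$$

Bound $g_l$ below by its $j$-th piece, and use $x_{2l}=Bu_{2l-1}+w_{j,2l-1}$. The terms $\langle v_j,u_{2l}\rangle$ cancel, and $2\|u_{2l-1}\|+\langle y_j,Bu_{2l-1}\rangle\ge0$. Hence
$$E_l\ge E_l^0+\tfrac r4s_{j,l}\delta_l+r(|\delta_l|-r/2)_+\ge E_l^0+\tfrac r4s_{j,l}\bar\delta_l, \tag{6}$$
where $E_l^0=\langle y_j,w_{j,2l-1}\rangle-\frac12\|z_j\|^2+\frac32\|v_j\|^2$ does not depend on the inputs.

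**Step 3: A linear benchmark.** The matrix with columns $Bv_j,y_j,e_3$ is within $1/10$ of the matrix with columns $e_1,e_2,e_3$. Its smallest singular value is thus at least $0.9$. So there is a vector $\chi$ with $\|\chi\|\le\sqrt2/0.9$ and
$$\langle\chi,Bv_j\rangle=0,\qquad\langle\chi,y_j\rangle=1,\qquad\langle\chi,e_3\rangle=-\theta_j .$$
Let $K=-v_j\chi^\top$. Then $\|K\|\le2$ and $A-BK=Bv_j\chi^\top$. Let $Q$ multiply by $2$ along $Bv_j$ and by $1/2$ on its orthogonal complement. Then $Q^{-1}(A-BK)Q=\frac14Bv_j\chi^\top$ has norm at most $1/2$, so $K\in\mathcal K$.

By induction, this policy has its state in the span of $Bv_j$ in odd rounds, where its input is zero. In round $2l$ it has
$$x=y_j+\tfrac r8a_{j,l}e_3,\qquad u=\big(1-\tfrac r8\theta_ja_{j,l}\big)v_j ,$$
so that $\|z-z_j\|\le r/4$. The quantity (5) is then nonpositive for every $\xi\in r\mathbb Z^{d_2}$, and $v_j$ attains the maximum in $h$.

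Likewise, $j$ attains the maximum in $g_l$. Indeed, subtract $\frac12\|z\|^2$ from all pieces. The $j$-th is then at least $-r^2/32-r^2/16=-3r^2/32$. For $i\ne j$ we have $\varrho=\|z-z_i\|\ge3r/4$, so the $i$-th is at most $-\varrho^2/2+r\varrho/4\le-3r^2/32$.

Since $v_j^{(1)}\ge0.9$, the benchmark satisfies
$$\mathbb E[E_l-E_l^0]=-\frac{r^2}{32}\,v_j^{(1)}\,\mathbb E[\theta_ja_{j,l}s_{j,l}]\le-\frac{0.9\,\rho r^2}{32}. \tag{7}$$

**Step 4: Information across the cut.** Regard $S$ as one party, holding the array $a$, and its complement as another, holding $s$. Let $\zeta$ collect the algorithm's random choices. For fixed $\zeta$, the messages across $\partial S$ form a deterministic protocol with a transcript $\Pi$ of $M$ bits. The inputs of all agents in $S$ are functions of $(a,\Pi,\zeta)$.

For fixed $\theta$ and $\zeta$, apply Lemma 8 to the pairs $(\theta_ja_{j,l},s_{j,l})$. The law of $(a,\Pi)$ has divergence at most $\rho^2M$ from its law when $a$ and $s$ are independent. The latter law does not depend on $\theta$, so $I(\theta;a,\Pi,\zeta)\le\rho^2M$.

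Let $\mu_j=\mathbb E\,\big|\mathbb E[\theta_j\mid a,\Pi,\zeta]\big|$. Pinsker's inequality and the independence of the $\theta_j$ give
$$\sum_{j\le n}\mu_j^2\le2\sum_{j\le n}I(\theta_j;a,\Pi,\zeta)\le2\rho^2M=\frac n{100}.$$
Choose $j$ with $\mu_j\le1/10$.

The agent applies $u_{2l}$ before $g_l$ is revealed to anyone. Given $\theta,a,\zeta$ and the earlier costs, $s_{j,l}$ has mean $\rho\theta_ja_{j,l}$. Therefore
$$\mathbb E[s_{j,l}\bar\delta_l]=\rho\,\mathbb E[\theta_ja_{j,l}\bar\delta_l]\ge-\rho\mu_jr/2 .$$
By (6), the agent has $\mathbb E[E_l-E_l^0]\ge-0.4\,\rho r^2/32$. Comparing with (7),
$$\mathbb E\,\mathrm{Regret}^j_T\ge\frac m2\cdot T'\cdot\frac{\rho r^2}{64}\ge c\,m\sqrt T\,\frac{n^{1/2-2/D}}{\sqrt{b|\partial S|}} .\qquad∎$$

### E. Dependence on the Spectral Gap

*Proof of Corollary 3.* Parts (ii) and (iii) follow directly from Theorems 1 and 2.

For the upper bound in (i), we recall the Chebyshev argument of [20]. There is a polynomial $\pi$ of degree $q$ with $\pi(1)=1$ and $|\pi|\le2(1+\Gamma^{-1/2})^{-q}$ on $[-\beta,\beta]$. For some $q=O(\sqrt\Gamma\log m)$, this bound is below $1/m$. Every entry of $\pi(P)$ is then positive, which forces $\Delta\le q$. Hence $\sqrt\Delta=\tilde O(\Gamma^{1/4})$, and Theorem 1 applies.

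For the lower bound with exponent $1/4$, take a path on $m=\lfloor\sqrt{\Gamma_0}\rfloor$ agents with edge weights $1/4$. Here $1-\beta=\sin^2(\pi/2m)\ge m^{-2}$ and $\Delta=m-1$. Apply Theorem 2(i), which uses a common disturbance.

For the exponent $\alpha$ with $D\ge5$, join two cliques of size $n=\lfloor(\Gamma_0-2)/4\rfloor$ by one edge $\{i,j\}$. Let $P$ be the mean of the matrix that averages within each clique and the matrix that swaps $i$ and $j$. Its eigenvalues are at least $-1/2$.

Write a vector $f$ of mean zero as $\pm a$ on the two cliques, plus a vector $g$ of mean zero on each clique. Then
$$\mathcal E:=f^\top(I-P)f=\tfrac12\|g\|^2+\tfrac12(2a+g_i-g_j)^2 .$$
Since $4a^2\le2(2a+g_i-g_j)^2+4\|g\|^2\le8\mathcal E$, we get $\|f\|^2=2na^2+\|g\|^2\le(4n+2)\mathcal E$. Thus $\Gamma\le4n+2\le\Gamma_0$. Theorem 2(ii), with $S$ one of the cliques, gives $\mathcal R_T/m\ge c\sqrt{T/b}\;\Gamma_0^{\alpha}$. ∎
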